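# How far can the fourth-root rate of the censored kernel conditional mode be improved? A series test for small bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabana, Agbokou and Gneyou (2024) bound the error of the Kaplan–Meier weighted kernel estimator of a conditional mode by two bias terms plus $O(\rho_n)$, where $\rho_n=(\log n/(nh_H\phi_x(h_K)))^{1/4}$. We determine how far this term can be improved when the censoring law is only continuous. We assume a smooth nondegenerate peak, censoring independent of the response and the functional covariate, algebraic α-mixing with a large exponent, and regularly varying bandwidths that undersmooth. Then $O(\rho_n)$ can be replaced by $o(\rho_n)$, but no smaller order holds for all censoring laws. For $\varepsilon_n^2\gg\log\log n/\log n$, a series test decides whether some censoring law keeps the error above $\varepsilon_n\rho_n$ along a given set of sample sizes. We also find the worst-case constant and all possible subsequential limit laws on the scale $\rho_n/\sqrt{\log n}$.

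**Key words:** conditional mode; censored data; functional covariate; lower bound; Gaussian extremes.

**AMS 2020 Mathematics Subject Classification:** 62G05; 62G20; 62N01; 62R10.

## Introduction

A mode is usually estimated by maximizing a density estimator. At a quadratic peak, the square root of a uniform bound for the density is then a bound for the mode. This argument appears in Ferraty and Vieu (2006) for functional covariates, in Ould-Saïd and Cai (2005) for censored responses, and in Benkhaled et al. (2020) for both. For censored α-mixing functional data, Dabana et al. (2024, Theorem 2) state that
$$|\hat\theta_n(x)-\theta(x)|=O\big(h_K^{b_1/2}+h_H^{b_2/2}\big)+O(\rho_n)\ \text{ a.s.},\qquad \rho_n=\Big(\frac{\log n}{nh_H\phi_x(h_K)}\Big)^{1/4}.\tag{1}$$

Exact results are known for larger bandwidths. Asymptotic normality was studied by Parzen (1962), Eddy (1980) and Romano (1988), and under censoring by Khardani et al. (2010). Mokkadem and Pelletier (2003) proved a law of the iterated logarithm. These arguments linearize the estimator, which requires a consistent estimate of the second derivative and hence $nh_H^5\phi_x(h_K)\to\infty$. This excludes the bandwidths for which $\rho_n$ is the leading term of (1). Minimax bounds, such as those of Arias-Castro et al. (2022), do not decide whether (1) is sharp for these bandwidths either.

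In this work we show that the answer depends on the local regularity of the censoring law, about which (1) assumes nothing. The Kaplan–Meier weights make the variance of the density estimator increase from left to right, and a larger variance attracts the maximizer. A rough censoring law can move it almost as far as $\rho_n$. The total increase of the variance is finite, however, and has to be shared between scales. This leads to a series test. To our knowledge, neither this test nor the classification of limit laws in Theorem 3 has appeared before.

Several ideas are borrowed. The use of Gaussian extremes for kernel estimators goes back to Bickel and Rosenblatt (1973), and the attraction of a Gaussian maximum to points of large variance is classical (Piterbarg, 1996). Our Gaussian comparison combines the smooth maximum estimates of Chernozhukov et al. (2013) with the Lindeberg method for mixing sequences (Rio, 1995). Theorem 3(ii) imitates the universal laws of Doeblin (1940).

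Sections 1 and 2 give the estimators and the assumptions. Section 3 contains the main results and Section 4 some examples. The lemmas are proved in Section 5.

## 1. Construction of estimators

Let $X_i$ take values in a semi-metric space $(\mathcal F,d)$, and let $Y_i$ and $C_i$ be real. We observe $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb I_{\{Y_i\le C_i\}}$. The survival function $\bar G=1-G$ of $C_1$ is estimated by
$$\bar G_n(t)=\prod_{i:\,T_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big),\qquad t<T_{(n)}.$$
Fix $x\in\mathcal F$, a compact interval $\mathcal S$ and $\tau>\max\mathcal S$. Write $h=h_H$, $\phi=\phi_x(h_K)=P(d(x,X_1)\le h_K)$ and $K_i=K(d(x,X_i)/h_K)$. With $k$ denoting their kernel $H'$, the estimators of Dabana et al. are
$$\hat f_n(y|x)=\frac{\sum_{i\le n}\delta_i\bar G_n(T_i)^{-1}K_i\,k((y-T_i)/h)}{h\sum_{i\le n}K_i},\qquad \hat\theta_n\in\arg\max_{y\in\mathcal S}\hat f_n(y|x).$$
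Any measurable maximizer may be used, and any value when $\hat f_n$ is undefined.

Let $\theta=\theta(x)$ be the mode of $f(\cdot|x)$. Put $\hat t_n=\hat\theta_n-\theta$, $\lambda=-\partial_y^2f(\theta|x)$ and
$$\sigma_n^2=\frac{f(\theta|x)\|k\|_2^2\,EK_1^2}{nh\,(EK_1)^2},\qquad u_n^2=\log\frac{\sigma_n}{h^2},\qquad r_n^2=\frac{2\sigma_nu_n}{\lambda},\qquad \ell_n=\frac{\log\log n}{\log n}.$$
These four sequences do not depend on $G$. The censoring law enters through
$$\psi(t)=\bar G\big((\theta+t)\wedge\tau\big)^{-1/2},\qquad \Phi_n(t)=\psi(t)-\frac{t^2}{r_n^2},\qquad s_n^2=\frac{\psi(0)\,r_n^2}{2u_n^2}.$$

## 2. Assumptions

**(A1)** The sequence $(X_i,Y_i,C_i)$ is strictly stationary, with strong mixing coefficients $\alpha(n)\le c_0n^{-a}$. For $i\ne j$, the pair $(Y_i,Y_j)$ has a conditional density given $(X_i,X_j)$ that is bounded by $c_0$.

**(A2)** $C_1$ is independent of $(X_1,Y_1)$, $G$ is continuous, $\bar G(\tau)\ge g$ for a fixed $g\in(0,1)$, and $P(Y_1>\tau)>0$.

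**(A3)** $Y_1$ has the conditional density $f(\cdot|X_1)$. On a neighbourhood of $\mathcal S\times\{x\}$, the functions $f$, $\partial_yf$ and $\partial_y^2f$ are bounded and Hölder, with exponent $b_1>0$ in the covariate and $b_2\in(0,1]$ in $y$.

**(A4)** $\theta$ is the only maximizer of $f(\cdot|x)$ on $\mathcal S$, it is interior to $\mathcal S$, and $\lambda>0$.

**(A5)** $k$ is a Lipschitz probability density on $\mathbb R$ supported in $[-1,1]$. The kernel $K$ is Lipschitz and positive on $[0,1]$, and zero elsewhere.

**(A6)** For $v_n=h_H,\ h_K,\ \phi$, the quantity $n(1-v_{n+1}/v_n)$ tends to a positive limit $p_H,\ p_K,\ p_\phi$ respectively. Moreover
$$0<p_0:=\frac{1-p_H-p_\phi}{4}<\min(p_H,\,b_1p_K),\qquad a\ge \frac{24}{p_0}.$$

**Remark 1 (Comments on assumptions).** If $p_0>0$ and the bias terms of (1) are $O(\rho_n)$, then $\min(p_H,b_1p_K)\ge2p_0$. Thus (A6) covers the polynomial regime in which (1) reads $O(\rho_n)$. The independence in (A2) is stronger than (H9) of Dabana et al., but the proof of their Lemma 3 uses it. Similarly, the proof of their Theorem 2 uses a nonzero second derivative. Our condition on $a$ is not optimized. It holds for independent and for geometrically mixing data.

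Assumptions (A1)–(A6) are in force from now on. They imply that $\psi$ is continuous and nondecreasing with $1\le\psi\le g^{-1/2}$, that $\rho_n$ is regularly varying with index $-p_0$, and that
$$u_n^2\sim2(p_H-p_0)\log n,\qquad r_n\asymp\rho_n,\qquad s_n\asymp\frac{\rho_n}{\sqrt{\log n}},\qquad \frac{r_n}{h}\asymp u_n^{1/2}e^{u_n^2/2}.\tag{2}$$

We write $L=\log n$ and often drop the index $n$. The letters $A$ and $c$ denote positive constants that may change from line to line. Except in Lemma 4 and its applications, these constants and the meaning of "large $n$" in probability bounds depend on $G$ only through $g$.

When we construct a censoring law, the conclusion holds for every censoring sequence with that marginal which satisfies (A1) and (A2). One may take the $C_i$ i.i.d. and independent of the sequence $(X_i,Y_i)$.

## 3. Main results

### 3.1. A deterministic criterion for the mode estimator

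**Theorem 1.** *Under (A1)–(A6), there is a constant $A_1$ such that the inequality*
$$\Phi_n\Big(\hat t_n+\frac{r_n}{\log n}\Big)\ \ge\ \max_{t\in\mathbb R}\Phi_n(t)-A_1\ell_n\tag{3}$$
*holds almost surely for all large $n$. For each large $n$, it holds with probability at least $1-A_1(\log n)^{-7}$, uniformly in $G$.*

**Proof of Theorem 1.** Put
$$\zeta_i(t)=\frac{\delta_iK_i\,k((\theta+t-Y_i)/h)}{\bar G(Y_i)},\qquad \xi_i(t)=\frac{\zeta_i(t)-E\zeta_i(t)}{\sigma_n\,nh\,EK_1},\qquad U_n=\sum_{i\le n}\xi_i .$$
With $W$ a two-sided Brownian motion, let
$$Z_n(t)=\frac1{\sqrt h\,\|k\|_2}\int k\Big(\frac{t-v}h\Big)\psi(v)\,dW(v).\tag{4}$$
The empirical and Gaussian criteria are
$$F_n(t)=U_n(t)-ut^2/r^2,\qquad M_n(t)=Z_n(t)-ut^2/r^2 .$$
Let $\mathcal B_n$ be the set of integers in $[n,n(1+L^{-5})]$. The proof rests on three lemmas.

**Lemma 1.** *There is $A_0\ge g^{-1/4}+1$ such that, with $J_n=[-A_0r_n,A_0r_n]$ and $n$ large, the following holds with probability at least $1-1/n$. For all $n'\in\mathcal B_n$,*
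$$\hat t_{n'}\in J_n\quad\text{and}\quad F_n(\hat t_{n'})\ge\max_{J_n}F_n-1/L .$$
*Also $r_{n'}/r_n=1+O(L^{-5})$ on $\mathcal B_n$.*

**Lemma 2.** *For large $n$ and every compact $I\subset J_n$,*
$$P\big(\max_IF_n\ge\max_{J_n}F_n-1/L\big)\le P\big(\max_IM_n\ge\max_{J_n}M_n-5/L\big)+n^{-c}.$$

**Lemma 3.** *Let $I$ be a compact interval of length $|I|\ge h$. Suppose that $0<\psi_-\le\psi\le\psi_+$ on its $h$-neighbourhood. For $v\ge1$,*
$$P\big(\max_IZ_n>\psi_+v\big)\le A\frac{|I|}he^{-v^2/2},\qquad P\big(\max_IZ_n\le\psi_-v\big)\le\exp\Big(-c\frac{|I|}{hv}e^{-v^2/2}\Big).$$

Define $m(r)=\max_t\{\psi(t)-t^2/r^2\}$. This maximum is attained at some $t^*\in[0,g^{-1/4}r]$. Let $v_\pm=u\pm15(\log u)/u$.

Cut $J_n$ into intervals with lengths between $r/(8L)$ and $r/(4L)$. Apply the first bound of Lemma 3 to each of them, with $v=v_+$. By (2), outside an event of probability $Au^{1/2-15}\le AL^{-7}$,
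$$M_n(t)\le u\Big[\psi\Big(t+\frac r{2L}\Big)-\frac{t^2}{r^2}\Big]+A\frac{\log u}u\qquad\text{for all }t\in J_n .$$
Apply the second bound to $[t^*+h,\ t^*+h+r/L]$, with $\psi_-=\psi(t^*)$ and $v=v_-$. Outside an event of probability $\exp(-cu^{12})$,
$$\max_{J_n}M_n\ge u\,m(r)-A\frac{\log u}u .$$

We have $u\ell_n\asymp(\log u)/u\gg1/L$. For a large constant $A'$, apply Lemma 2 to
$$I=\{t\in J_n:\ \psi(t+r/(2L))-t^2/r^2\le m(r)-A'\ell_n\}.$$
Together with Lemma 1, this shows that $\hat t_{n'}\in J_n\setminus I$ for all $n'\in\mathcal B_n$, with probability at least $1-AL^{-7}$.

On this event (3) holds at every $n'\in\mathcal B_n$. Indeed, $\psi$ is nondecreasing, $r_{n'}/\log n'\ge r_n/(2L)$, and the quadratic terms and $m$ change by only $O(1/L)$.

Finally, $O(j^5)$ sets $\mathcal B_n$ cover $[2^j,2^{j+1})$, and $\sum_j j^5j^{-7}<\infty$. The Borel–Cantelli lemma completes the proof. ■

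### 3.2. The almost sure rates that censoring can produce

**Theorem 2.** *Assume (A1)–(A6). Let $\mathcal N\subset\mathbb N$ be infinite, and let $(\varepsilon_n)_{n\in\mathcal N}$ be positive with $\varepsilon_n^2/\ell_n\to\infty$. Put*
$$\Sigma=\sum_j\max\{\varepsilon_n^2:\ n\in\mathcal N,\ 2^j\le n<2^{j+1}\},$$
*where an empty maximum is zero.*

*(i) If $\Sigma=\infty$, then for every censoring law satisfying (A2),*
$$\liminf_{n\in\mathcal N}\frac{|\hat\theta_n-\theta|}{\varepsilon_n\rho_n}=0\quad\text{a.s.}$$

*(ii) If $\Sigma<\infty$, then for some absolutely continuous censoring law satisfying (A2),*
$$\lim_{n\in\mathcal N}\frac{\hat\theta_n-\theta}{\varepsilon_n\rho_n}=+\infty\quad\text{a.s.}$$

**Proof of Theorem 2.** Call $[2^j,2^{j+1})$ block $j$, and put $t_n=\hat t_n+r_n/L$.

(i) When (3) holds,
$$m(2r_n)\ge\psi(t_n)-\frac{t_n^2}{4r_n^2}=\Phi_n(t_n)+\frac{3t_n^2}{4r_n^2}\ge m(r_n)-A_1\ell_n+\frac{3t_n^2}{4r_n^2}.$$
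For $n$ in block $j$, the interval $[r_n,2r_n]$ lies in $[\rho_{2^j}/A,\ A\rho_{2^j}]$. These larger intervals have bounded overlap, because $\rho_{2^{j+1}}/\rho_{2^j}\to2^{-p_0}$. The function $m$ is nondecreasing and bounded, so its increments $m_j$ over them are summable. Hence, almost surely for all large $j$,
$$\hat t_n^{\,2}/\rho_n^2\le A(m_j+\ell_n)\quad\text{on block }j,\qquad\text{where }\sum_jm_j<\infty.\tag{5}$$
Suppose that the lower limit in (i) is positive at an outcome where (5) holds. Since $\ell_n=o(\varepsilon_n^2)$, we obtain $\varepsilon_n^2=O(m_j)$ for $n\in\mathcal N$ in block $j$. Thus $\Sigma<\infty$.

(ii) Consider only the blocks that meet $\mathcal N$. Choose $e_j>0$ such that $\sum e_j^2<\infty$ and the ratio of $e_j$ to the largest $\varepsilon_n$ in block $j$ tends to infinity. Let $R_j$ be the minimum of $r_n$ on block $j$, and set
$$\psi(t)=1+\sum_{j\ge j_0}e_j^2\min\Big(\frac{\max(t,0)}{e_jR_j},\,1\Big).$$
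For $j_0$ large, $\psi\le g^{-1/2}$ and $\psi$ is constant on $[\tau-\theta,\infty)$. Define $\bar G(\theta+t)=\psi(t)^{-2}$ for $\theta+t\le\tau$, and give $\bar G$ an exponential tail after $\tau$. This law is absolutely continuous.

Let $n\in\mathcal N$ lie in block $j\ge j_0$. The function $\Phi_n$ increases on $(-\infty,0]$. Almost everywhere on $(0,e_jR_j/4)$,
$$\Phi_n'(t)\ge \frac{e_j}{R_j}-\frac{2t}{R_j^2}\ge \frac{e_j}{2R_j}.$$
Therefore $\Phi_n(t)\le\max\Phi_n-e_j^2/16$ whenever $t\le e_jR_j/8$. Since $\ell_n=o(e_j^2)$, inequality (3) forces $t_n>e_jR_j/8$ eventually. Also $r_n/L=o(e_jR_j)$. Hence $\hat t_n\ge c\,e_j\rho_n$ eventually, which proves (ii). ■

**Corollary 1.** *Assume (A1)–(A6).*

*(i) For every censoring law satisfying (A2), $\hat\theta_n-\theta=o(\rho_n)$ a.s.*

*(ii) For every positive sequence $\varepsilon_n\to0$, some absolutely continuous censoring law satisfying (A2) gives*
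$$\limsup_n\frac{\hat\theta_n-\theta}{\varepsilon_n\rho_n}=\infty\quad\text{a.s.}$$

*(iii) Let the $C_i$ be i.i.d. and independent of $(X_i,Y_i)_{i\ge1}$. With the supremum taken over continuous $G$ such that $\bar G(\tau)\ge g$,*
$$\lim_n\ \sup_GP\big(|\hat\theta_n-\theta|>z\,r_n\big)=\begin{cases}1,&0<z<\sqrt{g^{-1/2}-1},\\[2pt] 0,&z>\sqrt{g^{-1/2}-1}.\end{cases}$$

**Proof of Corollary 1.** Part (i) follows from (5). For (ii), replace $\varepsilon_n$ by $\max(\varepsilon_n,\ell_n^{1/4})$ and take $\mathcal N$ sparse enough that $\Sigma<\infty$.

For (iii), inequality (3) gives $t_n^2/r_n^2\le g^{-1/2}-1+A_1\ell_n$, which proves the second case. In the first case, choose $z<z_1<z_2<\sqrt{g^{-1/2}-1}$ and let $\psi$ rise from $1$ to $g^{-1/2}$ on $[z_1r_n,z_2r_n]$. Then $\Phi_n\le1$ on $(-\infty,z_1r_n]$, while $\max\Phi_n\ge g^{-1/2}-z_2^2>1$. So (3) forces $t_n>z_1r_n$ for large $n$. ■

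### 3.3. The limit laws of the mode estimator

Let $\mathcal L$ be the set of probability laws on $\mathbb R$ that have a nondecreasing density with respect to $N(0,1)$.

**Theorem 3.** *Assume (A1)–(A6).*

*(i) For every censoring law satisfying (A2), each probability law on $\mathbb R$ that is a subsequential weak limit of $(\hat\theta_n-\theta)/s_n$ belongs to $\mathcal L$.*

*(ii) There is one absolutely continuous censoring law satisfying (A2) for which every member of $\mathcal L$ is such a limit.*

*(iii) For every censoring law satisfying (A2), $|\hat\theta_n-\theta|/s_n$ converges in law to $|N(0,1)|$ along a set of integers of logarithmic density one.*

**Proof of Theorem 3.** We use one more lemma.

**Lemma 4.** *Fix $z_0\in\mathbb R$ and put*
$$V_n(z)=u_n^2\Big(\frac{\psi(s_nz)}{\psi(s_nz_0)}-1\Big).$$
*Suppose that, along a subsequence, $V_n\to V$ at the continuity points of a nondecreasing $V:\mathbb R\to[-\infty,\infty]$, and the law of $\hat t_n/s_n$ converges weakly to $\mu$ on $[-\infty,\infty]$.*

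*(a) If $V<\infty$ everywhere, the restriction of $\mu$ to $\mathbb R$ is a multiple of $\nu(dz)=e^{V(z)-z^2/2}dz$.*

*(b) If $V_n(z)\le A+z^2/4$ for all $z$ along the subsequence, then $\mu(\mathbb R)=1$.*

*(c) If $V=\infty$ somewhere, then $\mu((-\infty,z_0-1))=0$.*

By Helly's theorem, every subsequence has a further subsequence along which $V$ and $\mu$ exist.

(i) Given a limit $\mu$, choose $z_0$ with $\mu((-\infty,z_0-1))>0$. Then (c) shows that $V<\infty$, and (a) gives $\mu\in\mathcal L$.

(ii) Consider the nondecreasing continuous piecewise linear functions with finitely many nodes, rational nodes and nodal values, that vanish near $0$ and are constant near $\pm\infty$. List them as $V^{(1)},V^{(2)},\dots$, each one infinitely often. Fix $\psi(0)\in(1,g^{-1/2})$, which determines $s_n$. For $t\ge-1$, set
$$\psi(t)=\psi(0)\Big(1+\sum_lu_{n_l}^{-2}\,V^{(l)}(t/s_{n_l})\Big).$$
Let $n_l$ grow so fast that the following three conditions hold.

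- We have $1<\psi<g^{-1/2}$, and $\psi$ is constant on $[\tau-\theta,\infty)$.
- For each $l$, $\ u_{n_l}^2\sum_{j>l}u_{n_j}^{-2}\|V^{(j)}\|_\infty\le1/l$.
- For each $l$ and $z$, $\ u_{n_l}^2\sum_{j<l}u_{n_j}^{-2}|V^{(j)}(s_{n_l}z/s_{n_j})|\le z^2/(4l)$.

The last condition can be met because the earlier terms are bounded and vanish near $0$, while $u_ns_n\to0$. Continue $\psi$ linearly down to $1$ on $[-2,-1]$, and by $1$ further left. Define $G$ from $\psi$ as in Theorem 2.

Take $z_0=0$. Along the indices where $V^{(l)}$ equals a given $V$, we have $V_{n_l}\to V$ and $V_{n_l}(z)\le A+z^2/4$. By (a) and (b), the law proportional to $e^{V(z)-z^2/2}dz$ is a subsequential limit. Truncation and piecewise linear approximation show that these laws are dense in $\mathcal L$. The set of subsequential limits is closed, so it contains $\mathcal L$.

(iii) Put $\pi(z)=\min(z^2,z^{-2})$ and $D_n=\int\pi(t/s_n)\,d\psi(t)$. By (2), $s_n$ is comparable to a regularly varying sequence of negative index. Summing over dyadic blocks gives $\sup_t\sum_n\pi(t/s_n)/n<\infty$, and hence $\sum_nD_n/n<\infty$.

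Kronecker's lemma now yields
$$\frac1{\log N}\sum_{n\le N}\frac{u_n^2D_n}{n}\to0 .$$
Thus $u_n^2D_n\to0$ along a set of logarithmic density one.

Take $z_0=1$. For $z$ and $z'$ of the same sign,
$$|V_n(z)-V_n(z')|\le \frac{u_n^2D_n}{\min(\pi(z),\pi(z'))}.$$
Along the set just found, $V_n(z)\le z^2/4$ eventually. Every limit $V$ is zero on $(0,\infty)$ and constant, possibly $-\infty$, on $(-\infty,0)$. By (a) and (b), every limit law of $|\hat t_n|/s_n$ is half-normal. ■

## 4. Examples

**A model.** Let the $X_i$ be i.i.d., with $\phi_x(t)$ proportional to $t^\gamma$ for small $t$. Let $Y_i$ be a Lipschitz function of $X_i$ plus an independent stationary Gaussian AR(1) error. Here $b_1=b_2=1$, and the order of (1) is minimized by $h_H=h_K=(\log n/n)^{1/(3+\gamma)}$. These bandwidths satisfy (A6) with $p_0=1/(6+2\gamma)$.

**The series test.** Take $\mathcal N=\{2^{2^j}:j\ge1\}$. Some censoring law keeps the error above $\rho_n/\log\log n$ for all large $n\in\mathcal N$. No law satisfying (A2) does so for $\rho_n/\sqrt{\log\log n}$.

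**A non-normal limit along the whole sequence.** Let $\psi=1$ on $(-\infty,0]$ and $\psi(t)=1+1/\log(1/t)$ for small $t>0$. With $z_0=0$, (2) gives
$$V=\omega\,\mathbb I_{(0,\infty)},\qquad \omega=2(p_H-p_0)/p_0 .$$
The condition of Lemma 4(b) holds, since $V_n$ is bounded for $z\le s_n^{-1/2}$ and is $O(u_n^2)$ everywhere. Hence $(\hat\theta_n-\theta)/s_n$ has a limit density proportional to $e^{-z^2/2}(\mathbb I_{\{z<0\}}+e^\omega\mathbb I_{\{z>0\}})$.

## 5. Appendix

Put $q=\lceil n^{p_0/2}\rceil$. By (A6),
$$\alpha(q)\le An^{-12},\qquad qh+q^3\sigma\le n^{-c},\qquad h\ge1/n .$$
The denominator of $\xi_i$ is of order $(nh\phi)^{1/2}\asymp1/\sigma$. Also $E\zeta_i+E\zeta_i^2\le Ah\phi$, and (A1) gives $E\zeta_i(t)\zeta_j(t')\le Ah^2\phi$ for $i\neq j$. Hence, for $t,t'\in\mathcal S-\theta$,
$$|\xi_i(t)|\le A\sigma,\qquad E\xi_i(t)^2\le A/n,\qquad E|\xi_i(t)\xi_j(t')|\le Ah/n\quad(i\ne j).\tag{6}$$
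For large $n$, the functions $U_n$ and $F_n$ are $n^2$-Lipschitz.

**Proof of Lemma 1.** We use Theorem 2.1 of Liebscher (1996). Let $\chi_1,\dots,\chi_N$ be centred, α-mixing and bounded by $B$. Let $D$ bound the second moment of any sum of at most $q\le N$ consecutive terms. Then, for $\epsilon>4qB$,
$$P\Big(\Big|\sum\chi_i\Big|>\epsilon\Big)\le4\exp\Big(-\frac{\epsilon^2}{64ND/q+8\epsilon qB/3}\Big)+\frac{4N}q\alpha(q).$$
Suppose that $\chi_i$ is a function of the $i$th observation, that $N\le2n$, and that $E\chi_i^2+q\max_{j\ne i}|E\chi_i\chi_j|\le v$. It follows that
$$\Big|\sum\chi_i\Big|\le A\big(\sqrt{NvL}+qBL\big)\quad\text{with probability at least }1-An^{-11}.\tag{7}$$
For $N<q$ this is trivial. We apply (7) to $O(n^4)$ sums, indexed by $n'\in\mathcal B_n$ and by grid points, so all the bounds below hold simultaneously with probability at least $1-1/n$.

*Fluctuations.* By (6), (7) and a grid of mesh $n^{-3}$, we have $\sup|U_{n'}|\le A\sqrt L$ on $\mathcal S-\theta$.

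Between $n$ and $n'$, each of $h$, $h_K$ and $\phi$ changes by a factor $1+O(L^{-5})$. The weight $K_i$ therefore changes by $O(L^{-5})$, except on a shell of probability $O(L^{-5}\phi)$. The factor involving $k$ changes by $O(L^{-5})$, and only on an interval of length $2h$. So $\sigma$, $r$ and the denominator of $\xi_i$ change by factors $1+O(L^{-5})$, and the change in $\xi_i(t)$ has second moment at most $AL^{-5}/n$.

Apply (7) to these changes for $i\le n$, bounding cross moments by (6). Apply it separately to the at most $nL^{-5}$ new terms. This gives
$$\sup|U_{n'}-U_n|\le AL^{-2}.\tag{8}$$

*Kaplan–Meier weights.* The function $Q(t)=P(T_1>t)$ is continuous, and $Q(\tau)\ge gP(Y_1>\tau)$. For $t\le\tau$, consider
$$Q_n(t)=\frac1n\sum_i\mathbb I_{\{T_i>t\}},\qquad \Lambda_n(t)=\frac1n\sum_i\frac{(1-\delta_i)\mathbb I_{\{T_i\le t\}}}{Q(T_i)}.$$
These processes are monotone, with continuous means $Q$ and $-\log\bar G$. Apply (7) at $n$ quantiles of each mean. Both uniform errors are then $O(\sqrt{qL/n})$.

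The number $(n-i+1)/n$ lies between $Q_n(T_{(i)})$ and $Q_n(T_{(i)}-)$. Taking logarithms in the definition of $\bar G_n$ gives $-\log\bar G_n=\Lambda_n+O(\sqrt{qL/n})$. Hence
$$\sup_{t\le\tau}|\bar G(t)/\bar G_n(t)-1|\le A\sqrt{qL/n}\le\sigma n^{-c},$$
and the same holds at $n'$.

Let $f_n(t)=E\zeta_1(t)/(hEK_1)$. The function $f_{n'}+\sigma_{n'}U_{n'}$ is bounded and is a sum of nonnegative terms. It follows that $\hat t_{n'}$ maximizes
$$U_{n'}(t)+\big(f_{n'}(t)-f_{n'}(0)\big)/\sigma_{n'}\tag{9}$$
over $\mathcal S-\theta$, up to an error $n^{-c}$.

*The mean.* We have
$$f_n(t)=\int k(v)\,\frac{E[K_1f(\theta+t-hv|X_1)]}{EK_1}\,dv.$$
By (A3), (A4) and (A6), $f_n\to f(\theta+\cdot\,|x)$ uniformly, and
$$|f_n'(0)|\le A(h+h_K^{b_1})\le rn^{-c},\qquad |f_n''(t)+\lambda|\le A|t|^{b_2}+n^{-c}.$$
Consequently $f_n(t)-f_n(0)\le rn^{-c}|t|-ct^2$ on $\mathcal S-\theta$. Comparing the values of (9) at $\hat t_{n'}$ and at $0$ yields $|\hat t_{n'}|\le A_0r$, because $\sigma\sqrt L\asymp r^2$.

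On $J_n$, the second term of (9) equals $-\lambda t^2/(2\sigma_n)+O(L^{-2})$, and $\lambda/(2\sigma_n)=u/r^2$. With (8), the function (9) is thus $F_n+O(L^{-2})$ on $J_n$. ■

**Proof of Lemma 2.** We may assume that $I$ is nonempty. Choose an $n^{-3}$-net $\{t_1,\dots,t_p\}$ of $J_n$ that contains an $n^{-3}$-net of $I$, with $p\le n^3$. We regard all processes as vectors on this net.

The process $Z_n$ has an absolutely continuous version with $EZ_n'(t)^2\le Ah^{-2}$. By the Cauchy–Schwarz and Markov inequalities, its modulus of continuity at $n^{-3}$ exceeds $1/L$ with probability at most $AL^2/n$.

Let $\beta=L^3$ and
$$\Psi(w)=\frac1\beta\log\sum_{t_j\in I}e^{\beta(w_j-ut_j^2/r^2)}-\frac1\beta\log\sum_{j\le p}e^{\beta(w_j-ut_j^2/r^2)} .$$
Each of the two terms is within $3/L^2$ of the corresponding maximum. Put $\varphi=\chi(L\Psi)$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$. It suffices to prove
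$$|E\varphi(U_n)-E\varphi(Z_n)|\le n^{-c}.\tag{10}$$

The derivatives of $\Psi$ of order at most three are sums of products of at most three normalized exponential weights, multiplied by powers of $\beta$ and Kronecker symbols. A shift by $z$ multiplies each weight by at most $e^{2\beta|z|_\infty}$. The partial derivatives of $\varphi$ of orders one to three therefore have majorants $\Pi_{\mathbf j}\ge|\partial_{\mathbf j}\varphi|$ with
$$\sum_{\mathbf j}\Pi_{\mathbf j}\le A\beta^3,\qquad \Pi_{\mathbf j}(w+z)\le e^{6\beta|z|_\infty}\Pi_{\mathbf j}(w).\tag{11}$$

Let $\eta_1,\dots,\eta_n$ be independent copies of $Z_n/\sqrt n$, independent of the data. By (A2),
$$E\zeta_1(t)\zeta_1(t')=\int k\Big(\frac{t-v}h\Big)k\Big(\frac{t'-v}h\Big)\psi(v)^2\,E[K_1^2f(\theta+v|X_1)]\,dv .$$
For $t\in J_n$, the density in this integral is $f(\theta|x)+O(n^{-c})$ by (A3). So the covariance matrices of $\xi_i$ and $\eta_i$ differ entrywise by at most $n^{-1-c}$.

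Write $S_i=\sum_{l\le i}\xi_l$, with $S_i=0$ for $i\le0$. For fixed $i$, put
$$w=S_{i-q}+\sum_{l>i}\eta_l,\qquad w^-=S_{i-2q}+\sum_{l>i}\eta_l,\qquad \Delta=S_{i-1}-S_{i-q}.$$
The difference in (10) is the sum over $i$ of $E\varphi(w+\Delta+\xi_i)-E\varphi(w+\Delta+\eta_i)$.

Expand both terms to second order at $w$. The terms containing neither $\xi_i$ nor $\eta_i$ cancel, and those linear in $\eta_i$ have mean zero. We estimate the others with the inequality $|\mathrm{Cov}(\chi_1,\chi_2)|\le4\|\chi_1\|_\infty\|\chi_2\|_\infty\alpha(q)$, conditionally on $(\eta_l)_{l>i}$.

- The term $\nabla\varphi(w)\cdot\xi_i$ contributes at most $A\beta^3p\,\alpha(q)$.
- The difference of the terms quadratic in $\xi_i$ and in $\eta_i$ contributes at most $A\beta^3(n^{-1-c}+p^2\alpha(q))$.
- Since $\beta q\sigma\to0$, (11) bounds $|\nabla^2\varphi(w)[\Delta,\xi_i]|$ by $A\sum_{j,l}\Pi_{jl}(w^-)|\Delta_j\xi_{il}|$. The data in $w^-$ and in $(\Delta,\xi_i)$ are at least $q$ steps apart. By (6), this term contributes at most $A\beta^3(qh/n+p^2\alpha(q))$.
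- In the two remainders, move the majorants to $w^-$ in the same way, and integrate out $\eta_i$ before using the covariance inequality. We have $E(|\Delta_j|+|\xi_{ij}|)^3\le Aq^3\sigma/n$, $\ E\eta_{ij}^6\le An^{-3}$ and $Ee^{12\beta|\eta_i|_\infty}\le A$. By Hölder's inequality, the remainders contribute at most $A\beta^3(q^3\sigma/n+n^{-3/2}+p^3\alpha(q))$.

Summing over $i\le n$ proves (10), because $np^3\alpha(q)\le An^{-2}$. ■

**Proof of Lemma 3.** Write $Z[\chi]$ for the process (4) with a bounded function $\chi\ge0$ in place of $\psi$. Suppose that $\chi_1\le\chi_2$ on the $h$-neighbourhood of a compact set $I$. On $I$, the process $Z[\chi_2]$ then has the law of $Z[\chi_1]$ plus an independent copy of $Z[(\chi_2^2-\chi_1^2)^{1/2}]$.

For a continuous drift $b$, evaluate this sum at a maximizer of $Z[\chi_1]-b$. We obtain a coupling in which
$$\max_I(Z[\chi_2]-b)\ge\max_I(Z[\chi_1]-b)+N.\tag{12}$$
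Given $Z[\chi_1]$, the variable $N$ is centred normal with variance at most $\sup(\chi_2^2-\chi_1^2)$.

The process $t\mapsto Z[1](ht)$ is stationary with variance one. Its covariance vanishes for $|t|\ge2$, and its second spectral moment is $\|k'\|_2^2/\|k\|_2^2$. Put $\kappa=\|k'\|_2/(2\pi\|k\|_2)$. We use two classical facts (Leadbetter et al., 1983, Chapters 7 and 8). By Rice's formula, the mean number of upcrossings of $v$ by $Z[1]$ on an interval $I$ is $\kappa(|I|/h)e^{-v^2/2}$. If $|I|/h\to\infty$ and this mean tends to $\varkappa$, then
$$P\big(\max_IZ[1]\le v\big)\to e^{-\varkappa}.\tag{13}$$

By (12), $P(\max_IZ_n>\psi_+v)\le2P(\max_IZ[1]>v)$. Rice's formula then gives the first bound of the lemma.

For the second, take at least $|I|/(2h)$ points of $I$ spaced $2h$ apart. The values of $Z_n$ at these points are independent, and each exceeds $\psi_-v$ with probability at least $ce^{-v^2/2}/v$. ■

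**Proof of Lemma 4.** Let $\psi^*=\psi(sz_0)$, which tends to $\psi(0)$. Define $w=w_n>0$ by $\kappa(s/h)e^{-w^2/2}=1$, so that $w\sim u$. For closed $I\subset\mathbb R$, put
$$\Gamma_n(I)=w\Big(\max_{sI\cap J_n}M_n/\psi^*-w\Big).$$
In these units the drift at $t=sz$ is $-(1+o(1))z^2/2$, uniformly in $z$. Since $w/L\to0$, Lemmas 1 and 2 give
$$P(\hat t_n/s\in I)\le P\big(\Gamma_n(I)\ge\Gamma_n(\mathbb R)-o(1)\big)+o(1).\tag{14}$$

Let $I$ be an interval with $|I|\ge h/s$, and suppose that $V_n\le\omega$ on its $h/s$-neighbourhood. Lemma 3 gives
$$P(\Gamma_n(I)>y)\le A|I|e^{-(v^2-w^2)/2},\qquad v=\frac{w+\big(y+(1+o(1))\min_Iz^2/2\big)/w}{1+\omega/u^2},\tag{15}$$
provided $v\ge1$. For fixed $y$ and $\omega$ and large $n$, this is at most $A|I|e^{\omega-y}$.

In particular, where $V$ is locally bounded above, intervals of length $O(h/s)$ can be discarded. After such trimming, maxima over adjacent intervals are independent.

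*Gumbel limits.* Assume $V<\infty$. Let $I$ be a bounded interval whose endpoints are continuity points of $V$, and let $\Gamma$ be standard Gumbel. We claim that
$$\Gamma_n(I)\Rightarrow\Gamma+\log\nu(I)\quad\text{in }[-\infty,\infty).\tag{16}$$

Fix $\epsilon>0$. Cut $I$, at continuity points of $V$, into pieces $I_i$ on which $z^2/2$ oscillates by at most $\epsilon$. Call a piece good if $V$ is finite on it and oscillates by at most $\epsilon$. Since $e^V$ is Riemann integrable on $I$, a fine partition satisfies
$$\sum_{\text{bad}}|I_i|\sup_{I_i}e^V\le\epsilon .$$
By (15), the bad pieces change $P(\Gamma_n(I)\le y)$ by at most $A\epsilon e^{-y}+o(1)$. Their total $\nu$-measure is at most $\epsilon$.

On each good piece $sI_i$, replace $\psi$ by its minimum, or by its maximum, and trim $h$ from both ends. Apply (13) and independence to either of the two resulting processes. Its normalized maximum over the good pieces is asymptotically stochastically between
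$$\Gamma+\log\nu\Big(\bigcup_{\text{good}}I_i\Big)-2\epsilon\qquad\text{and}\qquad\Gamma+\log\nu\Big(\bigcup_{\text{good}}I_i\Big)+2\epsilon .$$
The squares of the two step functions differ by at most $A\epsilon/u^2$. By (12), the normalized maximum for $\psi$ lies between those for the two step functions, in suitable couplings, up to errors with second moment at most $A\epsilon$. Letting $\epsilon\to0$ proves (16).

*Proof of (a).* Take $R>|z_0|$ and $z\in(-R,R)$ such that $z$ and $\pm R$ are continuity points of $V$ and not atoms of $\mu$. Let $I_1=[-R,z]$, $I_2=[z,R]$ and $I_3=\{z':|z'|\ge R\}$.

Along a further subsequence, the $\Gamma_n(I_j)$ converge jointly to independent variables $\Gamma^{(j)}$ with values in $[-\infty,\infty]$. By (16), and since $\nu([-R,R])>0$, exactly one of them is the largest almost surely. By (14),
$$\mu(I_j)\le P(\Gamma^{(j)}\text{ is the largest}),$$
where the points $\pm\infty$ are counted in $I_3$. Both sides sum to one over $j$, so equality holds.

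The variables $e^{-\Gamma^{(1)}}$ and $e^{-\Gamma^{(2)}}$ are independent exponentials with rates $\nu(I_1)$ and $\nu(I_2)$. The index of their minimum is independent of its value. Hence
$$\mu([-R,z])=\mu([-R,R])\,\frac{\nu([-R,z])}{\nu([-R,R])},$$
which proves (a).

*Proof of (b).* Fix $y$ and apply (15) to $I=[j,j+1]$, with $\omega=A+(|j|+2)^2/4$. Only indices with $|j|\le Au$ meet $J_n/s$, so $1+\omega/u^2$ is bounded. For large $|j|$ we get $v-w\ge cj^2/w$, and so
$$P\big(\Gamma_n([j,j+1])>y\big)\le Ae^{-cj^2}.$$
By (16), $\Gamma_n(\mathbb R)$ is bounded below in probability. Summing over $|j|\ge R$ and using (14) proves tightness.

*Proof of (c).* Let $V(z_1)=\infty$, and take $N$ disjoint closed subintervals $I_i$ of $[z_1+1,z_1+2]$. For any fixed $\omega$, compare $\psi$ on them with the constant $\psi^*(1+\omega/u^2)$. By (12) and (13), on letting $\omega\to\infty$,
$$\liminf_nP(\Gamma_n(I_i)>y)\ge1/2\qquad\text{for every }y.$$
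These $N$ maxima are independent for large $n$, and $N$ is arbitrary. Thus $\Gamma_n(\mathbb R)\to\infty$ in probability. On the other hand, (15) with $\omega=0$ shows that $\Gamma_n([-R,z_0-1])$ is bounded above in probability for each $R$. Inequality (14) gives (c). ■

## Conclusion

Under (A1)–(A6), the fourth-root term in (1) can be improved from $O$ to $o$ for each continuous censoring law, and no further for all such laws at once. Uniformly in the censoring law it cannot be improved, and its constant is explicit. For a fixed law, the error is typically of the smaller order $\rho_n/\sqrt{\log n}$. Theorem 2 describes how often it can exceed $\rho_n\sqrt{\ell_n}$ by an unbounded factor.

These lower bounds concern this estimator with small bandwidths and are not minimax bounds. Censoring laws with atoms and the smallest admissible mixing exponent are not treated here.
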